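# Asymptotic distribution for the proportional covariance model with growing dimension and number of groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $K$ normal populations of dimension $p$ with proportional covariance matrices and $n>p$ degrees of freedom in total. The joint distribution of the maximum likelihood estimators of the proportionality coefficients and the common covariance matrix is approximated by an explicit law, built from two Dirichlet vectors and a Wishart matrix. The total variation error is at most an absolute constant times $\{K/(n-p)\}^{1/2}$, whatever the group sizes. For $p\ge2$ and $n\to\infty$, it tends to zero if and only if $K=o(n-p)$. For fixed $K$ and comparable group sizes, the known normal limit, with $np$ replaced by $p(n-p)$ in its covariance, holds uniformly over linear functionals if and only if $n-p\to\infty$. The results are applied to testing homogeneity of covariance matrices.

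## 1. Introduction

Let $S_1,\dots,S_K$, $K\ge2$, be the unbiased covariance matrices of independent $p$-variate normal samples, so that $n_kS_k\sim W_p(\Sigma_k,n_k)$ with $n_k\ge1$. The $S_k$ may be singular. The proportional covariance model is
$$\Sigma_k=c_k\Sigma_1,\qquad c_1=1,\quad c_k>0,$$
with $\Sigma_1$ positive definite. Put
$$n=\sum_kn_k,\qquad q=n-p,\qquad r_k=\frac{n_k}n,\qquad \epsilon=\Big(\frac1n\sum_k\frac1{n_k}\Big)^{1/2}.$$
Then $K/n\le\epsilon\le(K/n)^{1/2}$. We assume $1\le p<n$ throughout, since otherwise the likelihood has no unique maximum.

Maximum likelihood estimation in this model was studied by Flury (1986). Eriksen (1987) and Jensen and Johansen (1987) proved existence and uniqueness, and Eriksen also gave a conditional asymptotic expansion. Guttman, Kim and Olkin (1985) found the limit law of $\hat c_2$ for $K=2$. Kim (2021, Theorem 5.1) derived the joint normal limit of $(\hat c,\hat\Sigma_1)$ when $p$, $K$ and the $r_k$ are fixed. The tests of Schott (1999) and Hallin and Paindaveine (2009) also keep $p$ and $K$ fixed.

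In high dimension, Mei, Wang and Yao (2024) test proportionality of many matrices. Franks et al. (2026) and He and Cheng (2026) bound the error of maximum likelihood in the related Kronecker models. Lau and Ramachandran (2025) do so for Tyler's estimator, which corresponds to $n_k\equiv1$. These bounds give the size of the error but not its distribution.

Here we determine that distribution without fixing $p$, $K$ or the $r_k$. Let $d$ denote total variation distance between laws, and let $C$ denote absolute constants. Take independent
$$\xi\sim\mathrm{Dirichlet}\big((n_kp/2)_k\big),\qquad \eta\sim\mathrm{Dirichlet}\big((n_kq/2)_k\big),\qquad W\sim W_p(\Sigma_1,n).$$
With $\hat\Sigma_k=\hat c_k\hat\Sigma_1$, the main result (Theorem 5.1) is
$$d\Big((\hat\Sigma_k)_{k\le K},\ \Big(c_k\frac{\xi_k}{\eta_k}\frac Wn\Big)_{k\le K}\Big)\le C\Big(\epsilon+\frac K{n-p}\Big).\tag{1}$$
For $p\ge2$ and $n\to\infty$, the left side tends to zero exactly when $K=o(n-p)$ (Theorem 5.2). For the coefficients alone the error is at most $C\epsilon$, even if $p=n-1$ (Theorem 4.1). For fixed $K$ and comparable $n_k$, Theorem 5.3 extends Kim's theorem to all dimensions with $n-p\to\infty$. It shows that the uncorrected covariance is valid only when $p=o(n)$.

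Section 2 reduces the likelihood equations, and Section 3 solves them approximately. Section 4 obtains the law of the $\hat c_k$ by integration by parts. Section 5 adds $\hat\Sigma_1$, and Section 6 treats the hypothesis of homogeneity.

## 2. The likelihood equations

Replacing $S_k$ by $t_kGS_kG^T$, with $t_k>0$ and $G$ invertible, replaces $\hat\Sigma_k$ by $t_kG\hat\Sigma_kG^T$. In all proofs we therefore take $c_k=1$ and $\Sigma_1=I$.

Write $n_kS_k=Z_k^TZ_k$, where the $Z_k$ are the row blocks of an $n\times p$ standard normal matrix $Z$. Then $W=Z^TZ$ is independent of $U=ZW^{-1/2}$, which is uniform among matrices with orthonormal columns. With $U_k$ the row blocks of $U$, set
$$\gamma=\frac pn,\qquad \nu_k=n_kp,\qquad \epsilon_k=(nn_k)^{-1/2},$$
$$N_k=U_k^TU_k,\quad T_k=\frac{\operatorname{tr}N_k}{n_k},\quad A_k=\frac{N_k}{\operatorname{tr}N_k},\quad a_k=T_k-\gamma,$$
$$R_k=\frac{\operatorname{tr}S_k}p,\qquad \bar R=\sum_kr_kR_k,\qquad \bar S_k=\frac{S_k}{\operatorname{tr}S_k}.$$
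Thus $\sum\epsilon_k^2=\epsilon^2$, $\sum N_k=I$ and $\sum n_ka_k=0$. All the $R_k\sim\chi^2_{\nu_k}/\nu_k$ and all the $\bar S_k$ are independent. We write $\|Y\|$ and $\|Y\|_F$ for the operator and Frobenius norms, and $Y^\circ$ for the traceless part of $Y$.

**Lemma 2.1.** (i) Almost surely the maximum likelihood estimator is unique, and
$$\hat\Sigma_k=n^{-1}e^{u_k}W^{1/2}MW^{1/2},\qquad M=\sum_ke^{-u_k}N_k,\tag{2}$$
where $u$ is the unique solution of
$$e^{-u_k}\operatorname{tr}(N_kM^{-1})=pr_k\quad(k\le K),\qquad \sum_kr_ke^{u_k}=1.\tag{3}$$
Given the first $K$ equations, the last is equivalent to $\operatorname{tr}M^{-1}=p$. The vector $u$ is a smooth function of the column space of $Z$ wherever no maximal minor vanishes.

(ii) With $V=\sum n_k(e^{u_k}-1)^2$, we have $(2\gamma-1)V\le\|M^{-1}-I\|_F^2\le\gamma V$.

(iii) The vector $(\hat c_k)$ in dimension $p$ has the law of $(1/\hat c_k)$ in dimension $q$.

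**Proof of Lemma 2.1.** (i) This is the convexity argument of Jensen and Johansen (1987). Put $\Sigma_k=e^{u_k}\Sigma$ and maximize over $\Sigma$. This gives (2), with $u$ minimizing
$$L_U(u)=\log\det M+p\sum r_ku_k=\log\sum_{|J|=p}(\det U_J)^2\exp\Big\{-\sum_k(J_k-pr_k)u_k\Big\}.$$
Here $J$ runs over sets of rows, and $J_k$ counts those in group $k$. Almost surely no minor vanishes. The vectors $(J_k-pr_k)_k$ average to zero and span the hyperplane of zero sum. So $L_U$ is coercive, with positive definite Hessian, modulo constant vectors. Its critical point equations are the first $K$ in (3), and they give $\operatorname{tr}M^{-1}=p\sum r_ke^{u_k}$.

(ii) Let $D$ be the $n\times n$ diagonal matrix equal to $e^{u_k}$ on group $k$. The matrix $\hat U=D^{-1/2}UM^{-1/2}$ has orthonormal columns, and $M^{-1}=\hat U^TD\hat U$. The diagonal blocks of $\hat P=\hat U\hat U^T$ have traces $\gamma n_k$. With $Y=D-I$, the claim follows from
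$$\operatorname{tr}Y^2-2\operatorname{tr}(I-\hat P)Y^2\le\|\hat PY\hat P\|_F^2\le\operatorname{tr}\hat PY^2 .$$

(iii) Complete $U$ to a Haar orthogonal matrix $(U,U')$. Jacobi's identity $\det(U^TD^{-1}U)=\det(U'^TDU')/\det D$ gives $L_U(u)=L_{U'}(-u)$. ∎

A passage to complements like that in (iii) is used for Kronecker models by Drton, Kuriki and Hoff (2021).

Write $X\prec\alpha$ if, for each fixed $m$, $\|X\|_{L^m}\le C_m\alpha$ whenever $n\ge n_0(m)$, uniformly in all other parameters and indices. Such bounds can be added and multiplied, by the inequalities of Minkowski and Hölder. Only finitely many $m$ are needed. We use four standard facts.

**(A)** We have $\|S_k-I\|\prec(p/n_k)^{1/2}+p/n_k$ and $\|W/n-I\|\prec\sqrt\gamma$ (Davidson and Szarek, 2001). If $p\le n/2$, then $\|nW^{-1}\|\prec1$ (Halko, Martinsson and Tropp, 2011, Appendix A). By hypercontractivity, a Gaussian polynomial of bounded degree is $\prec$ its $L^2$ norm.

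**(B)** Haar measure on $SO(n)$ has logarithmic Sobolev constant at most $C/n$ (Meckes, 2019, Chapter 5). Hence, for $m\ge2$ and with Euclidean gradients,
$$\|f(U)-Ef(U)\|_{L^m}\le C_mn^{-1/2}\big\|\,\|\nabla f(U)\|_F\big\|_{L^m}$$
(Aida and Stroock, 1994). On $SO(p)$ we also have $Ee^{f-Ef}\le E\exp(C\|\nabla f\|_F^2/p)$ (Bobkov and Götze, 1999).

**(C)** Under a product of standard two-sided exponential laws, $E|f-Ef|\le CE\|\nabla f\|$ (Bobkov and Houdré, 1997). A log-concave density $g$ on the line, with distribution function $G$ and variance $\sigma^2$, satisfies $\min(G,1-G)\le C\sigma g$ (Bobkov, 1999).

**(D)** On the space of traceless symmetric $p\times p$ matrices, of dimension $(p-1)(p+2)/2$, every orthogonally invariant quadratic form is a multiple of $\|\cdot\|_F^2$.

## 3. Approximate solution of the likelihood equations

In this section $p\le n/2$, and $n$ exceeds an absolute constant. Operations on vectors are componentwise. Give $\mathbb R^K$ the inner product $\langle h,h'\rangle=\sum n_kh_kh_k'$, with norm $|h|$. Define
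$$\mathcal Ah=\sum n_kh_kA_k,\qquad \mathcal A^\circ h=(\mathcal Ah)^\circ,\qquad H=\mathcal Aa=I-\gamma\mathcal A1 .$$
Then $\operatorname{tr}H=0$, and the adjoint is $(\mathcal A^*Y)_k=\operatorname{tr}A_kY$. Since $(\operatorname{tr}A_kY)^2\le\operatorname{tr}A_kY^2$ for symmetric $Y$,
$$\gamma\|\mathcal A\|^2\le1+\|H\|.\tag{4}$$

Put $x=e^{-u}T/\gamma$. Then $M=\gamma\mathcal Ax$, and the first $K$ equations in (3) read $\mathcal A^*M^{-1}=1/x$. We shall show that $x$ is close to
$$x^0=\frac{1-T}{1-\gamma}=1-\frac a{1-\gamma}.$$

**Lemma 3.1.**

(i) $T_k\prec\gamma$ and $a_k\prec\gamma\nu_k^{-1/2}=\sqrt\gamma\,\epsilon_k$.

(ii) $\|\bar S_k^\circ\|_F\prec n_k^{-1/2}$ and $\|\bar S_k^\circ\|\prec\nu_k^{-1/2}+n_k^{-1}$. This part holds for every $p$.

(iii) $\|A_k-\bar S_k\|_F^2\prec\gamma/n_k+1/n$ and $\|A_k^\circ\|_F\prec n_k^{-1/2}$.

(iv) $\|U_kN_l^\circ\|_F^2\prec\gamma^2n_l(r_k+\delta_{kl})$.

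**Proof of Lemma 3.1.** By definition,
$$A_k=\theta_k(W/n)^{-1/2}\bar S_k(W/n)^{-1/2},\qquad \theta_k=\frac{\gamma R_k}{T_k}=\frac{\operatorname{tr}A_kW}n.\tag{5}$$
So $T_k\le\gamma R_k\|nW^{-1}\|\prec\gamma$. As $ET_k=\gamma$ and $\|\nabla T_k\|_F^2=4T_k/n_k$, (B) gives (i).

Next, $S_k^\circ=pR_k\bar S_k^\circ$ has independent factors, $\|R_k\|_{L^m}\ge1$, and $E\|S_k^\circ\|_F^2=(p-1)(p+2)/n_k$. So (A) gives (ii). By (5) and (A), $\|A_k-\bar S_k\|_F\prec\sqrt\gamma(n_k^{-1}+p^{-1})^{1/2}$, which gives (iii).

Apply (i) and (iii) to group $l$, and also to the union of the other groups. This gives $\|N_l^\circ\|_F^2\prec\gamma^2n_l(1-r_l)$, and hence (iv) for $k=l$. For $k\ne l$, condition on $U_l$ and let $v$ be a unit eigenvector of $N_l$. The part of $Uv$ outside group $l$ is spherical, of length at most one. Thus $\|U_kv\|^2\prec n_k/(n-n_l)$ conditionally. Summing over an eigenbasis proves (iv). ∎

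**Lemma 3.2.** The $L^{3/2}$ norm of $\|H^2\|_F$ is at most $C\epsilon\sqrt p/n$. In particular, $E\|H\|_F^2\le C\gamma\epsilon$.

**Proof of Lemma 3.2.** By (5), $W^{1/2}HW^{1/2}/n=\sum Y_k-Y'$, where
$$Y_k=pr_k(R_k-\bar R)\bar S_k^\circ,\qquad Y'=p\sum r_k(\theta_k-\bar R)\bar S_k .$$
Given $R$, the $Y_k$ are independent, centred and orthogonally invariant. Also $\|Y_k\|_F^2\prec p/n^2$ and $\|Y_k\|^2\prec\epsilon_k^2$. Since $\operatorname{tr}(Y_kY_l)^2\le\operatorname{tr}Y_k^2Y_l^2$,
$$E\operatorname{tr}\Big(\sum Y_k\Big)^4\le\sum E\operatorname{tr}Y_k^4+\frac3pE\Big\{\sum E(\|Y_k\|_F^2\mid R)\Big\}^2\le\frac{Cp\epsilon^2}{n^2}.$$

As $W$ is independent of $A_k$, we have $\theta_k-\bar R=\operatorname{tr}(A_k^\circ W)/n\prec\epsilon_k$. The matrix $p\sum r_k\bar S_k=E(W/n\mid\bar S_1,\dots,\bar S_K)$ has norm $\prec1$. Apply Hölder's inequality to $v^TY'v$ and sum over an eigenbasis of $Y'$. This gives
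$$\operatorname{tr}Y'^4\le\Big\|p\sum r_k\bar S_k\Big\|^3\,p\sum r_k(\theta_k-\bar R)^4\prec\frac{p\epsilon^2}{n^2}.$$
Finally, $\|H^2\|_F\le\|nW^{-1}\|^2\{\operatorname{tr}(\sum Y_k-Y')^4\}^{1/2}$ and $\|H\|_F^2\le\sqrt p\|H^2\|_F$. ∎

The next lemma contains the cancellation that makes $x^0$ an approximate solution.

**Lemma 3.3.** Let $\zeta=\mathcal A^*H-a$. Then $\sqrt p\,E|\zeta|\le C\epsilon$ and $P(\gamma\|\mathcal A^\circ\|^2>3/4)\le C\epsilon$.

**Proof of Lemma 3.3.** Let $C_0$ be a large absolute constant.

*Case 1: $p^4\le C_0K$.* Consider the operator $\sum n_k\bar S_k^\circ\otimes\bar S_k^\circ$. By (D) and Lemma 3.1(ii), its mean has norm at most $CK/p^2$. By independence, its variance in Hilbert–Schmidt norm is at most $CK$. Also $\sum n_k\|A_k-\bar S_k\|_F^2\prec K\gamma+1\le2p$. Hence
$$E\|\mathcal A^\circ\|^2\le C(K/p^2+\sqrt K+p)\le CK/p^2,$$
and Markov's inequality gives the second claim.

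Since $H$ is traceless, $|\zeta|\le\|\mathcal A^\circ\|\|H\|_F+|a|$. Therefore
$$\sqrt p\,E|\zeta|\le C(K\epsilon/n)^{1/2}+Cp\sqrt K/n\le C\epsilon .$$

*Case 2: $p^4>C_0K$.* Now $p$ is large. By (5), $\gamma/T_k\le\|W/n\|/R_k$ has bounded moments of all the orders needed below, and we use $\prec$ for these orders only.

Let $\Gamma_{kl}=\operatorname{tr}N_k^\circ N_l^\circ$ and $\Delta=\Gamma-E\Gamma$. On symmetric $n\times n$ matrices, the form $Y\mapsto E\|(U^TYU)^\circ\|_F^2$ is invariant, vanishes at $I$, and has trace $(p-1)(p+2)/2$. By (D),
$$E\Gamma_{kl}=\kappa n_k(\delta_{kl}-r_l),\qquad \kappa=\frac{(p-1)(p+2)}{(n-1)(n+2)}=\gamma^2+O(\gamma/n).$$
Lemma 3.1 and (B) give
$$\kappa-T_k^2\prec\gamma\epsilon_k,\qquad \Delta_{kl}\prec\gamma\sqrt{n_kn_l}\,(n^{-1}+\delta_{kl}\epsilon_k).\tag{6}$$
From $\|\mathcal A^\circ h\|_F^2=\sum h_kh_l\Gamma_{kl}/(T_kT_l)$ we get
$$\gamma\|\mathcal A^\circ\|^2\le\gamma+\gamma\max_k\frac{|\kappa-T_k^2|}{T_k^2}+\gamma\Big(\sum_{k,l}\frac{\Delta_{kl}^2}{n_kn_lT_k^2T_l^2}\Big)^{1/2}.$$
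The last two terms are $\prec\epsilon$ by (6), on bounding the maximum by the root of the sum of squares. Since $\gamma\le1/2$, the second claim follows.

For the first claim put $b=a/T$. Then $H=\sum b_lN_l^\circ$ and $b_l\prec\nu_l^{-1/2}$. Moreover,
$$\bar b:=\sum r_lb_l=-\gamma^{-1}\sum r_la_lb_l\prec K/(np).$$
Let $g_{kl}=n\nu_k^{-1/2}\Delta_{kl}b_l$ and $g_k=\sum_lg_{kl}$. By (6), $g_{kl}\prec n^{-1}+\delta_{kl}\epsilon_k$, so $g_k\prec\epsilon$. Substitution gives
$$\sqrt{\nu_k}\,\zeta_k=\frac\gamma{T_k}g_k+\frac{\sqrt{\nu_k}}{T_k}\{(\kappa-T_k^2)b_k-\kappa\bar b\}.$$
The last term is $\prec\epsilon_k+\sqrt{r_k}K/n$, and the squares of these bounds sum to at most $4\epsilon^2$. Lemma 3.1(i) gives $P(T_k<\gamma/2)\le Cp^{-8}$. Hence
$$\sum_kE(\gamma g_k/T_k)^2\le4\sum_kEg_k^2+CK\epsilon^2p^{-4}.$$
It remains to show that $\sum Eg_k^2\le C\epsilon^2$.

Consider first the means. For $k\ne l$ we have $E(N_k\mid U_l)=n_k(I-N_l)/(n-n_l)$, so $E(\Delta_{kl}\mid U_l)=-n_k\Delta_{ll}/(n-n_l)$. If also $n_l\le n/2$, then
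$$|Eg_{kl}|=\frac{\sqrt{n_kn_l}}{n-n_l}|Eg_{ll}|\le C\sqrt{r_k}/n .$$
At most two indices $l$ remain, and each contributes at most $C\epsilon_k$. So $\sum(Eg_k)^2\le C\epsilon^2$.

For the variances, apply (B) to $\sum_l\Delta_{kl}b_l$, differentiating $N_k$, the $N_l$ and the $b_l=1-\gamma/T_l$ in turn. To justify this, replace $1/T_l$ by $1/(T_l+t)$ and let $t\downarrow0$. The gradients of the $b_l$ lie in different row blocks, so
$$\sum_k\operatorname{Var}g_k\le CE\sum_k\frac1{\gamma n_k}\Big\{\operatorname{tr}N_kH^2+\sum_lb_l^2\|U_lN_k^\circ\|_F^2+\sum_l\frac{\gamma^2\Delta_{kl}^2}{n_lT_l^3}\Big\}.$$
By Lemma 3.1(iv) and (6), the second and third terms contribute at most $C(K^2/n^2+\epsilon^2)$. For the first, note that $\|\sum N_k/n_k\|_F^2\le\sum T_k/n_k\prec p\epsilon^2$. By Lemma 3.2 it contributes at most $C\gamma^{-1}(\sqrt p\,\epsilon)(\epsilon\sqrt p/n)=C\epsilon^2$. ∎

**Lemma 3.4.** There is an event $\Omega$ with $P(\Omega^c)\le C\epsilon$ and
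$$E\big[\sqrt p\,|x-x^0|+\gamma^{-1}\|M-I\|_F^2\,;\ \Omega\big]\le C\epsilon .$$

**Proof of Lemma 3.4.** Let $\beta=\sqrt p|\zeta|+\sqrt p|a^2|+\sqrt n\|H^2\|_F$. The preceding lemmas give $E\beta\le C\epsilon$. Let $\Omega$ be the event that $\gamma\|\mathcal A^\circ\|^2\le3/4$ and $\beta\le\beta_0$, a small absolute constant. On $\Omega$, both $\max a_k^2$ and $\|H\|^2$ are at most $\beta_0$.

Let $\Pi$ be the orthogonal projection onto $1^\perp$. For $v\in1^\perp$ put
$$x'=x^0+v,\qquad z=x'-1,\qquad B=\gamma\mathcal Ax'-I=\gamma\mathcal Av-\frac H{1-\gamma}.$$
If $\sqrt p|v|$ is small, then $1/2\le x_k'\le2$ and $\|B\|\le1/2$.

The vector $\mathcal A^*(I+B)^{-1}-1/x'$ is orthogonal to $x'$, so it vanishes if it is constant. Use $(I+B)^{-1}=I-B+B^2(I+B)^{-1}$ and $1/x'=1-z+z^2/x'$. The likelihood equations for $x'$ then become
$$(I-\gamma\Pi\mathcal A^*\mathcal A\Pi)v=\Pi\Big\{-\frac\zeta{1-\gamma}+\frac{z^2}{x'}-\mathcal A^*\big(B^2(I+B)^{-1}\big)\Big\}.$$
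As $\mathcal A\Pi=\mathcal A^\circ\Pi$, the operator on the left has an inverse of norm at most 4. So the equation has the form $v=\mathcal G(v)$, with $\mathcal G$ continuous.

We have $|z^2|\le C(|a^2|+|v|^2)$. By (4) and the triangle inequality for the Schatten 4-norm, $\|B^2\|_F\le C(\|H^2\|_F+\gamma|v|^2)$. Hence
$$\sqrt p\,|\mathcal G(v)|\le C_1(\beta+p|v|^2).$$
For small $\beta_0$, Brouwer's theorem gives a solution with $\sqrt p|v|\le2C_1\beta$.

By Lemma 2.1, $x=sx'$ and $M=s(I+B)$, where $s=\operatorname{tr}(I+B)^{-1}/p$. Since $\operatorname{tr}B=0$,
$$0\le s-1\le2\|B\|_F^2/p\le2\|B^2\|_F/\sqrt p .$$
Thus $\sqrt p|x-x^0|\le C\beta$ and $\|M-I\|_F^2\le C\|B\|_F^2\le C(\|H\|_F^2+\gamma\beta)$. Lemma 3.2 completes the proof. ∎

## 4. Distribution of the estimators of the $c_k$

Let $F_k\sim F(n_kp,n_kq)$ be independent, and let $Q$ be the law of $(\log F_k)_{k\le K}$. The density $\pi_k$ of $\log F_k$ is log-concave, with
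$$-(\log\pi_k)'(t)=\tfrac12nn_k\{\phi(t)-\gamma\},\qquad \phi(t)=\frac{\gamma e^t}{1-\gamma+\gamma e^t}.$$
We compare this score with that of the estimator. Bounding a distance by a difference of scores is a familiar device; see Johnson and Barron (2004).

In the next two lemmas $p\le n/2$. For $y,\alpha\in\mathbb R^K$ define
$$w_k(t)=\sqrt{\nu_k}\,\{1+\phi(t)/\gamma\},\qquad |\alpha|_y^2=\sum_k\alpha_k^2/w_k(y_k)^2 .$$

**Lemma 4.1.** If $f\in L^1(Q)$ has locally integrable weak derivatives, then
$$\int\Big|f-\int f\,dQ\Big|\,dQ\le C\int|\nabla f(y)|_y\,Q(dy).$$

**Proof of Lemma 4.1.** Let $G_k$ be the distribution function of $\log F_k$. We claim that $\min(G_k,1-G_k)\le C\pi_k/w_k$. Where $\phi\le2\gamma$, this follows from (C) and $\operatorname{Var}\log F_k\le C/\nu_k$. Where $\phi>2\gamma$, log-concavity gives
$$\frac{\pi_k}{1-G_k}\ge\tfrac12nn_k(\phi-\gamma)\ge\frac{w_k}6 .$$
The increasing map from the two-sided exponential law to $\pi_k$ has derivative $\min(G_k,1-G_k)/\pi_k$, evaluated at the image point. Compose $f$ with these maps and apply (C). This proves the lemma for smooth $f$, and the general case follows by approximation. ∎

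Let $e^\tau\sim F(np,nq)$ be independent of $Z$, and put $y=u+\tau1$. The differences of the $u_k-\log R_k$ depend only on the $\bar S_k$, so $y$ has a density. Let $X_l$ denote the derivative at $t=0$ along $Z_l\mapsto e^{t/2}Z_l$. Equivariance and direct differentiation give
$$X_lu_k=\delta_{kl}-r_le^{u_l},\qquad X_lT_k=T_k(\delta_{kl}-\operatorname{tr}A_kN_l).\tag{7}$$

**Lemma 4.2.** Let $\psi\in[0,1]$ be a function of the column space of $Z$, smooth where $u$ is, with all $X_l\psi$ bounded. Put
$$\rho_l=\tfrac12nn_l\big[T_l+e^{u_l}\{\phi(\tau)-\gamma\}-\phi(y_l)\big].$$
Then $d(y,Q)\le E(1-\psi)+CE\{\psi|\rho|_y+|X\psi|_y\}$.

**Proof of Lemma 4.2.** Let $f$ be a bounded function of the column space with $X_lf$ bounded. Integration by parts in $\log R_l$ gives
$$EX_lf=\tfrac12E(\|Z_l\|_F^2-\nu_l)f=\tfrac12nn_lE(T_l-\gamma)f,$$
because $E(\|Z_l\|_F^2\mid U)=nn_lT_l$. By (7), $(X_l+r_le^{u_l}\partial_\tau)y_k=\delta_{kl}$. Integrating by parts in $\tau$ as well, we get, for $h\in C_c^1(\mathbb R^K)$,
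$$E\,\psi\,\partial_lh(y)=E\big[\psi\{\rho_l-(\log\pi_l)'(y_l)\}-X_l\psi\big]h(y).$$
Now let $f$ be the $Q$-density of the measure $E[\psi;\,y\in\cdot\,]$. The identity says that $\nabla f\,dQ=E[X\psi-\psi\rho;\,y\in dy]$ in the weak sense. Apply Lemma 4.1, noting that $\int f\,dQ=E\psi$. ∎

**Theorem 4.1.** For all $K\ge2$, $n_k\ge1$ and $1\le p<n$,
$$d\big((\hat c_k/c_k)_{k\ge2},\ (F_k/F_1)_{k\ge2}\big)\le C\epsilon .$$

**Proof of Theorem 4.1.** Since $1/F_k\sim F(n_kq,n_kp)$, Lemma 2.1(iii) lets us assume $p\le n/2$. Since $\epsilon\ge2/n$, we may assume $n$ large. As $\hat c_k=e^{y_k-y_1}$, it suffices to bound $d(y,Q)$.

Let $\mathcal R^2=p|x-x^0|^2+\sum a_k^2$. Lemmas 3.1 and 3.4 give $E\min(1,\mathcal R)\le C\epsilon$. Let $\psi$ be a fixed smooth function of $\mathcal R$, equal to 1 for $\mathcal R\le1/12$ and to 0 for $\mathcal R\ge1/6$. Then $E(1-\psi)\le C\epsilon$. The estimates below are on $\{\mathcal R\le1/6\}$, where $|x_k-1|\le1/2$.

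*The score term.* From $T_l=\gamma e^{u_l}x_l$ and the definition of $\phi$,
$$T_l-\phi(u_l)=(1-\gamma)\phi(u_l)(x_l-x_l^0),\tag{8}$$
$$\frac{\phi(u_l)+e^{u_l}\{\phi(\tau)-\gamma\}}{\phi(y_l)}-1=(1-\gamma)(1-e^{-\tau})(e^{u_l}-1)\{\phi(\tau)+e^{-u_l}\phi(u_l)\}.$$
The last factor is at most $3\gamma e^{|\tau|}$, and $\phi(u_l)\le e^{|\tau|}\phi(y_l)$. Also $\gamma(e^u-1)=\{a-\gamma(x-1)\}/x$. Therefore
$$|\rho|_y\le e^{|\tau|}\mathcal R+C|\tau|e^{2|\tau|}(\sqrt p|a|+\mathcal R).$$
Now $Ee^{|\tau|}\le C$, $E|\tau|e^{2|\tau|}\le C(np)^{-1/2}$ and $E|a|\le C(K/n)^{1/2}$. Hence $E\psi|\rho|_y\le C\epsilon$.

*The cutoff term.* By (8), $T_l\le2e^{|\tau|}\phi(y_l)$. With $(\mathcal Df)_l=X_lf/(n_lT_l)$, it follows that $|Xf|_y\le2e^{|\tau|}\gamma p^{-1/2}|\mathcal Df|$. For a fixed vector $h$, (7) gives
$$\mathcal D\langle h,T\rangle=h-\mathcal A^*\mathcal A(hT),\qquad \mathcal D\langle h,x\rangle=\frac{\langle h,x\rangle}{px}-\mathcal A^*\mathcal A(hx).$$
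By (4), both have norm at most $C(1+\|H\|)|h|/\gamma$. So $X\psi$ is bounded, and the chain rule gives
$$|X\psi|_y\le Ce^{|\tau|}(1+\|H\|)\,1\{\mathcal R\ge1/12\}.$$
The expectation is at most $C\{P(\mathcal R\ge1/12)+E\|H\|_F^2\}\le C\epsilon$. Lemma 4.2 completes the proof. ∎

**Corollary 4.1.** Let $\mathcal N_k\sim N(0,2/(r_kpq))$ be independent, and let $\epsilon'=\{\sum_k1/(r_kpq)\}^{1/2}$. Then
$$d\big((\log(\hat c_k/c_k))_{k\ge2},\ (\mathcal N_k-\mathcal N_1)_{k\ge2}\big)\le C\epsilon' .$$

**Proof of Corollary 4.1.** For $\alpha\ge1/2$, Stirling's formula bounds the Kullback–Leibler divergence of $N(0,1/\alpha)$ from the law of $\log\{\chi^2_{2\alpha}/(2\alpha)\}$ by
$$\alpha e^{1/(2\alpha)}-\alpha-\frac12+\frac1{12\alpha}\le\frac C\alpha .$$
Sum this over the numerators and denominators of the $F_k$. Then use Pinsker's inequality and $\epsilon\le\epsilon'$. ∎

When $K=o(n)$, Theorem 4.1 shows that $\hat c_k/c_k\to1$ in probability exactly when $\min(n_1,n_k)\min(p,q)\to\infty$. The theorem also gives the non-normal limit when this quantity stays bounded. Its bound is uninformative when $K$ is of order $n$.

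## 5. Joint distribution of the estimators of the $c_k$ and $\Sigma_1$

The next lemma uses the second moment method, as in the testing lower bound of Cai and Ma (2013).

**Lemma 5.1.** Let $M$ be a fixed positive definite matrix with $\operatorname{tr}M^{-1}=p$. Let $O$ be Haar orthogonal and independent of $W\sim W_p(I,n)$. Then
$$d(W^{1/2}OMO^TW^{1/2},W)\le C\gamma^{-1}\min\{\|M-I\|_F^2,\|M^{-1}-I\|_F^2\}.$$

**Proof of Lemma 5.1.** We may assume that $p\ge2$ and that the minimum is at most a small multiple of $\gamma$. The two norms are then comparable. Take $\Theta=M-I$ diagonal, and put $\lambda=\|\Theta\|_F^2/\gamma$.

The first matrix is orthogonally invariant, and its eigenvalues are distributed as those of $W_p(M,n)$. Its law is therefore the Haar mixture of $W_p(OMO^T,n)$. Gaussian integration over the underlying samples bounds one plus its chi-squared divergence from $W_p(I,n)$ by
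$$E\det(I-\Theta O\Theta O^T)^{-n/2}\le Ee^{(f+n\Upsilon)/2},$$
where $f=n\operatorname{tr}\Theta O\Theta O^T$ and $\Upsilon=\|\Theta O\Theta\|_F^2$. Both depend only on the $O_{ij}^2$, so we may take $O\in SO(p)$.

The trace condition gives $0\le\operatorname{tr}\Theta=\operatorname{tr}\Theta^2M^{-1}\le2\gamma\lambda$. Hence $Ef=n(\operatorname{tr}\Theta)^2/p\le4\lambda^2$. Also $\|\nabla f\|_F^2=4n^2\Upsilon$, and $\Upsilon$ is $\|\Theta\|_F^4$ times a convex combination of the $O_{ij}^2$. By the Cauchy–Schwarz inequality, (B) and Jensen's inequality, the bound is at most
$$e^{2\lambda^2}Ee^{Cn^2\Upsilon/p}\le e^{2\lambda^2}Ee^{C\lambda^2pO_{11}^2}\le1+C\lambda^2 .$$
The last step holds because the moments of $pO_{11}^2$ are at most those of $\chi_1^2$. So the distance is at most $C\lambda$. ∎

**Theorem 5.1.** Inequality (1) holds for all $K\ge2$, $n_k\ge1$, $1\le p<n$, and all values of the $c_k$ and $\Sigma_1$.

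**Proof of Theorem 5.1.** We may assume that $q$ exceeds an absolute constant. Put $\omega_k=\xi_k/\eta_k$ and $\bar\omega=\sum r_k\omega_k$. The ratios $\omega_k/\omega_1$ have the joint law of the $F_k/F_1$. So Theorem 4.1 gives
$$d(e^u,\omega/\bar\omega)\le C\epsilon.\tag{9}$$
The moments of the beta law give $E(\omega_k-1)^2\le C/(r_kpq)$ and $E(\eta_k-r_k)^2\le2r_k/(nq)$. Since $\bar\omega-1=\sum(\omega_k-1)(r_k-\eta_k)$,
$$\sqrt{np}\,E|\bar\omega-1|\le CK/q.\tag{10}$$

Replacing $U$ by $UO^T$ preserves its law and the value of $u$, and replaces $M$ by $OMO^T$. Thus (2) and Lemma 5.1, applied given $U$, bound the distance between $(\hat\Sigma_k)$ and $(e^{u_k}W/n)$.

If $p\le n/2$, this distance is at most $C\epsilon$ by Lemma 3.4. If $p>n/2$, it is at most $CE\min(1,V)$ by Lemma 2.1(ii). In that case (9) and (10) give
$$E\min(1,V)\le C\epsilon+P(\bar\omega<\tfrac12)+4\sum n_kE(\omega_k-1)^2\le C(\epsilon+K/q).$$

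As $u$ is independent of $W$, (9) lets us replace $e^u$ by $\omega/\bar\omega$. Finally, Pinsker's inequality gives $d(W/s,W)\le C\sqrt{np}\,|s-1|$ for $s>0$. By (10), removing $\bar\omega$ costs at most $CK/q$. ∎

Total variation does not increase under measurable maps. The same bound therefore applies to $\hat c$ jointly with the Cholesky root of $\hat\Sigma_1$, its inverse, or its eigenvalues.

We turn to the converse. Write $\operatorname{sh}Y=pY/\operatorname{tr}Y-I$ for the centred shape of $Y$, and put $\Xi=\operatorname{sh}W$, $\Theta=\operatorname{sh}M$ and $t=\|\Theta\|_F\le p$. Then $\Theta$ is independent of $W$, and
$$\hat\Sigma_1\propto(I+\Xi)^{1/2}(I+\Theta)(I+\Xi)^{1/2}.\tag{11}$$

**Lemma 5.2.** If $n\to\infty$, $2\le p<n$ and $d(\operatorname{sh}\hat\Sigma_1,\Xi)\to0$, then $t^2=o_P(\gamma)$.

**Proof of Lemma 5.2.** Passing to subsequences, we may assume that $p$ is fixed or tends to infinity.

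If $p$ is fixed, both shapes are $O_P(n^{-1/2})$. By (11) so is $\Theta$, and
$$\sqrt n\operatorname{sh}\hat\Sigma_1=\sqrt n\,\Xi+\sqrt n\,\Theta+o_P(1).$$
The two terms are independent, and the first has the same normal limit as the left side. Characteristic functions give $\sqrt n\,\Theta=o_P(1)$.

Let $p\to\infty$, and put $J=\|\Xi\|_F^2$ and $\hat J=\|\operatorname{sh}\hat\Sigma_1\|_F^2$. By (11),
$$\hat J+p=\frac{J+p+2\operatorname{tr}\Theta(2\Xi+\Xi^2)+(n\bar R)^{-2}\operatorname{tr}(\Theta W)^2}{\{1+p^{-1}\operatorname{tr}\Theta\Xi\}^2}.$$
By (A), $\|\Xi\|=O_P(\sqrt\gamma)$. Applying (D) given the eigenvalues of $\Xi$, the two traces linear in $\Theta$ are $O_P(t/\sqrt n)$.

Represent $W$ as $\sum z_iz_i^T$, with standard normal $z_i$ independent of $\Theta$. Then $\operatorname{tr}(\Theta W)^2\ge\sum_{i\ne j}(z_i^T\Theta z_j)^2$. Given $\Theta$, this sum has mean $n(n-1)t^2$ and variance at most $Cn^3t^4$. Since $t/\sqrt n\le(\gamma+t^2)/\sqrt p$, we obtain
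$$\hat J\ge J+t^2-o_P(\gamma+t^2).\tag{12}$$

The variable $\|W^\circ\|_F/n=\bar R\sqrt J$ has mean $b_n\le Cp/\sqrt n$. By the Gaussian Poincaré inequality, its variance is at most $C/n$. Also $\bar R=1+O_P((np)^{-1/2})$. So $(J-b_n^2)/\gamma$ is tight. By assumption,
$$E\arctan\frac{\hat J-b_n^2}\gamma-E\arctan\frac{J-b_n^2}\gamma\to0 .$$
Together with (12), this forces $t^2=o_P(\gamma)$. ∎

**Theorem 5.2.** Let $n\to\infty$ with $2\le p<n$. The left side of (1) tends to zero if and only if $K/(n-p)\to0$.

**Proof of Theorem 5.2.** Sufficiency follows from Theorem 5.1 and $\epsilon^2\le K/n$. Conversely, suppose the distance tends to zero, so that $t^2=o_P(\gamma)$ by Lemma 5.2. It suffices to treat two kinds of subsequence.

*Case 1: $\gamma\le2/3$.* By (11), $\|\operatorname{sh}\hat\Sigma_1-\Xi\|_F^2=o_P(\gamma)$. By equivariance, $\operatorname{sh}\hat\Sigma_1$ depends only on the $\bar S_k$. On the other hand $\Xi=p\sum\xi_k\bar S_k^\circ$, where $\xi=(r_kR_k/\bar R)_k$ is Dirichlet and independent of the $\bar S_k$. For an independent copy $\xi'$, the matrix
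$$Y=p\sum(\xi_k-\xi_k')\bar S_k^\circ$$
therefore satisfies $\|Y\|_F^2=o_P(\gamma)$.

Given $\xi$ and $\xi'$, the summands are independent and centred. We have
$$\operatorname{Var}\xi_k=\frac{2r_k(1-r_k)}{np+2},\qquad E(\xi_k-r_k)^4\le C\Big(\frac{r_k}{np}\Big)^2,$$
$$E\|\bar S_k^\circ\|_F^2=\frac{(p-1)(p+2)}{n_kp^2(1+2/\nu_k)}\ge\frac1{2n_k}.$$
With Lemma 3.1(ii), these give $E\|Y\|_F^2\ge\gamma(K-1)/n$ and $E\|Y\|_F^4\le C(\gamma K/n)^2$. The Paley–Zygmund inequality forces $K/n\to0$, and hence $K/q\to0$.

*Case 2: $\gamma>2/3$.* From $t=o_P(1)$ and $\operatorname{tr}M^{-1}=p$ we get $\|M^{-1}-I\|_F=o_P(1)$. So $V=o_P(1)$ by Lemma 2.1(ii). Since $V$ is a function of $\hat c$, the assumed approximation gives
$$\min_s\sum n_k(\log F_k-s)^2=o_P(1).$$
This minimum is at least $\frac12\sum_{j\le K/2}\min(n_{2j-1},n_{2j})(\log F_{2j}-\log F_{2j-1})^2$.

The density of $\log F_k$ is at most $C\sqrt{n_kq}$, because that of $\log\chi^2_{n_kq}$ is. So each of the independent summands exceeds $1/(Cq)$ with probability at least $1/2$. The sum then exceeds $K/(Cq)$ with probability at least $1/2$, and $K/q\to0$. ∎

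We now return to the normal approximation. For reals $h_2,\dots,h_K$ and a symmetric matrix $L$, not all zero, put
$$\ell=\sum_{k\ge2}h_k\Big(\frac{\hat c_k}{c_k}-1\Big)+\operatorname{tr}L(\hat\Sigma_1-\Sigma_1).$$
With $\mu=\operatorname{tr}L\Sigma_1$ and $h_1=\mu-\sum_{k\ge2}h_k$, let
$$\sigma^2=\frac2n\operatorname{tr}(L\Sigma_1)^2+\frac2{p(n-p)}\sum_{k=1}^K\frac{(h_k-\mu r_k)^2}{r_k}.\tag{13}$$

**Theorem 5.3.** Let $K$ be fixed, let the $r_k$ be bounded away from zero, and let $n\to\infty$ with $1\le p<n$. Let $\Phi$ be the standard normal distribution function. Then
$$\sup_{h,L,s}|P(\ell\le\sigma s)-\Phi(s)|\to0$$
if and only if $n-p\to\infty$.

**Proof of Theorem 5.3.** Let $q\to\infty$, and take any sequence of pairs $(h,L)$. By Theorem 5.1 we may use the approximating law. The vector $\sqrt{pq}(\xi-\eta)$ tends to $N(0,2\{\operatorname{diag}(r)-rr^T\})$ along subsequences on which $r$ converges. A Taylor expansion gives
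$$\ell=\sum_k(h_k-\mu r_k)\frac{\xi_k-\eta_k}{r_k}+\omega_1\operatorname{tr}L(W/n-I)+O_P\Big(\frac{\max|h_k|}{pq}\Big).$$
Since $\operatorname{tr}L^2\ge\mu^2/p$, we have $\max|h_k|=O(\sigma\sqrt{np})$. The remainder is thus $O_P(\sigma/\sqrt q)$.

The trace is an average of $n$ independent Gaussian quadratic forms of uniformly bounded kurtosis. It is therefore asymptotically normal, with variance $2\operatorname{tr}L^2/n$. It is independent of the first sum, and $\omega_1\to1$ in probability. So $\ell/\sigma\to N(0,1)$.

Conversely, let $q$ be constant along a subsequence. Take $L=I$ and $h_k=pr_k$, so that $\sigma^2\to2$. By (2) and (3),
$$\ell=p(e^{u_1}+e^{-u_1}-2)+e^{u_1}(\operatorname{tr}M-p)+e^{u_1}\operatorname{tr}M(W/n-I).$$
By Corollary 4.1, $u=o_P(1)$, so $\|M-I\|=o_P(1)$ and the last term tends to $N(0,2)$. The middle term is nonnegative because $\operatorname{tr}M^{-1}=p$. The first is nonnegative and does not tend to zero, since $\sqrt{pq}\,u_1$ is asymptotically normal with variance $2(1-r_1)/r_1$. Hence $\ell$ does not tend to $N(0,2)$. ∎

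Replacing $p(n-p)$ by $np$ in (13) gives exactly the covariance in Theorem 5.1 of Kim (2021), which is thus recovered for fixed $p$. Under the assumptions of Theorem 5.3, that covariance remains valid precisely when $p=o(n)$. Otherwise, by Corollary 4.1, the asymptotic variances of the $\hat c_k$ are larger by the factor $n/(n-p)$.

## 6. A test for homogeneity of covariance matrices

For $H_0:c_2=\dots=c_K=1$, Kim (2021) refers the statistic
$$\mathcal W=\frac{np}2\Big\{\sum_k\frac{r_k}{\hat c_k^2}-\Big(\sum_k\frac{r_k}{\hat c_k}\Big)^2\Big\}$$
to $\chi^2_{K-1}$. Let $K$ be fixed and the $r_k$ bounded away from zero. By Corollary 4.1, under $H_0$,
$$(1-p/n)\,\mathcal W\to\chi^2_{K-1}$$
along every sequence with $n\to\infty$ and $1\le p<n$. Without the factor, a nominal 5% test with $K=2$ and $p/n\to1/2$ has limiting size about 16.6%.

For growing $K$, consider
$$\mathcal T=\frac{p(n-p)}2\sum_kr_k\Big(\log\hat c_k-\sum_lr_l\log\hat c_l\Big)^2 .$$
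By Corollary 4.1, for every parameter value its law is within $C\epsilon'$ of a noncentral $\chi^2_{K-1}$ in total variation. The noncentrality is the same expression evaluated at the true $c_k$.

When $\epsilon'$ is not small, either statistic can be calibrated by substituting $c_kF_k/F_1$ for $\hat c_k$. By Theorem 4.1, the resulting size and power are in error by at most $C(K/n)^{1/2}$ for every $p<n$.
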